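\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Injectivity of Deep ReLU Networks:\\ Critical Redundancy and Maximal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single Gaussian ReLU layer on $\RR^n$ becomes injective at about $6.7n$ neurons. This article determines the corresponding threshold at large depth. After a bounded number of sufficiently wide initial layers, the critical width is exactly $4n$. One layer with $(4-\eps)n$ neurons destroys injectivity, while exponentially many layers with $(4+\eps)n$ neurons preserve it. We also determine how many: at width $m$, injectivity is lost at depth $2^m/\binom{m}{2n}$, up to a factor $e^{o(n)}$. The same formula holds for networks of constant width once $m/n$ exceeds an absolute constant. Two facts are behind these results. A Gaussian ReLU layer strictly decreases the Gaussian width of any cone of inputs, on the scale of the layer. Moreover, one wide layer already folds $\RR^n$ so strongly that no later layer can do with substantially fewer than $2n$ active neurons.
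\end{abstract}

\section{Introduction}
Let $\sigma(t)=\max(0,t)$ act entry-wise. A \emph{ReLU layer} $x\mapsto\sigma(Wx)$ computes the frame coefficients $\ip{x}{\phi_i}$ with respect to the rows $\phi_i$ of $W$ and erases the negative ones. For one layer, injectivity is decided by whether the \emph{active} rows, those with $\ip{x}{\phi_i}>0$, always form a frame. Haider, Ehler and Balazs developed this point of view in \cite{HEB}. They close by asking for a rigorous characterization of injectivity for compositions of layers.

The difficulty is that a later layer only has to be injective on the image of the earlier ones. This image is a folded copy of $\RR^n$, and the number of its linear pieces grows with the depth. The goal of this paper is to answer the question at large depth for networks at their standard initialization. A \emph{Gaussian} matrix or vector is one with independent standard normal entries. We consider
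\[
F_\ell=\sigma\circ W_\ell\circ\dots\circ\sigma\circ W_1:\RR^n\to\RR^{m_\ell}
\]
with independent Gaussian matrices $W_\ell\in\RR^{m_\ell\times m_{\ell-1}}$ and $m_0=n$. Rescaling the weights has no effect on injectivity. We call $m_\ell/n$ the \emph{redundancy} of layer $\ell$, and
\[
d_n=\sup\{\ell: F_\ell\text{ is injective on }\RR^n\}
\]
the \emph{maximal depth}. With $H(t)=-t\log t-(1-t)\log(1-t)$, put
\[
\gamma(q)=q\big(\log 2-H(2/q)\big),\qquad q>4.
\]
We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''. Our results combine to the following theorem.

\begin{maintheorem}
There is an absolute constant $q_0\geq 12$ such that for all $q_1\geq q_0$ and $q>0$ there is $L_0$ with the following property. Fix $L\geq L_0$. Let the first $L$ layers have width $\lceil q_1n\rceil$ and all later layers width $\lceil qn\rceil$.
\begin{enumerate}[(i)]
\item If $q<4$, then $d_n=L$ w.h.p.\ (Cor.~\ref{cor:exp}, Thm.~\ref{thm:bottle}).
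\item If $q>4$, then $\frac1n\log d_n\to\gamma(q)>0$ in probability (Thm.~\ref{thm:depth}, \ref{thm:bottle}).
\end{enumerate}
In particular, a network of constant width $m=\lceil qn\rceil$ with $q\geq q_0$ has maximal depth
\[
d_n=e^{o(n)}\,2^m\Big/\binom{m}{2n}.
\]
All lower bounds on $d_n$ hold with $12$ in place of $q_0$.
\end{maintheorem}

The number four is a product of two factors. Deep in the network, \emph{every} input activates almost half of the neurons, so the worst input is no worse than a typical one. The number of active neurons that is needed is $2n$, twice as many as in the first layer. The second statement holds for arbitrary widths after the first layer. In particular, no amount of earlier widening rescues a layer of redundancy below four.

\subsubsection*{Related work}
Injective layers were characterized by Puthawala et al.\ \cite{Put}, and with biases on general domains in \cite{HEB}. For one Gaussian layer, Maillard et al.\ \cite{Mai} predicted a sharp threshold near redundancy $6.698$. Xie \cite{Xie} recently proved that the threshold exists and is given by the predicted variational formula.

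The published sufficient conditions for deep Gaussian networks ask for a redundancy that grows with the depth. This is the case for Paleka \cite{Pal}, and for Matzberger and Prochno \cite{MP}, who also obtain stability. Stojnic \cite{Sto} computes upper bounds for up to four layers. They increase from $6.70$ to $10.12$, even for a weaker notion of injectivity. That about $2n$ generic coefficients suffice (Lemma \ref{lem:2n}) is a dimension count which appears in \cite{Put,Sto}. We are not aware of an earlier proof that they are necessary.

We use Gordon's comparison inequalities \cite{Gor}, as do \cite{Mai,Sto}. For the full sphere, Lemma \ref{lem:active} is the replica-symmetric bound of \cite{Mai}. The arc-cosine kernel is due to Cho and Saul \cite{CS}, and the collapse of the angle between two fixed inputs was studied by Jakub and Nica \cite{JN}. Condition (W1) below is the weight distribution condition of \cite{HV,DRZ}. Combining a second moment bound with concentration goes back to Frieze \cite{Fri}. The auxiliary Lemma \ref{lem:boost} is in the spirit of the phase transition for convex cones \cite{ALMT}. Its proof borrows from sharp threshold arguments for the perceptron \cite{Xu} and from the use of hypercontractivity for random subspaces in \cite{KR}. Standard facts on concentration and Gaussian processes can be found in \cite{BLM,Ver}.

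\subsubsection*{Outline}
Section \ref{sec:width} shows that a layer contracts the Gaussian width and deduces injectivity up to exponential depth. Section \ref{sec:depth} improves the exponent to $\gamma(q)$. Section \ref{sec:coll} constructs collisions and completes the proof of the theorem. Two auxiliary lemmas are proved in the appendix. Constants $c,C>0$ may change from line to line and never depend on the dimensions.

\section{Active Frames and the Gaussian Width}\label{sec:width}
The \emph{Gaussian width} of a bounded set $X$ is $w(X)=\EE\sup_{x\in X}\ip{g}{x}$, where $g$ is a Gaussian vector. The \emph{normalized image} of a subset $S$ of the unit sphere under a layer is
\[
S'=\big\{\sigma(Wx)/\|\sigma(Wx)\|: x\in S,\ \sigma(Wx)\neq0\big\}.
\]
Starting from $S_0=\Sp^{n-1}$ we obtain sets $S_1,S_2,\dots$. They are compact, since $F_\ell(\RR^n)$ is a finite union of polyhedral cones. We shall control them through the single number $w(S_\ell)$, using two forms of Gaussian comparison.

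\begin{lemma}\label{lem:gordon}
Let $W\in\RR^{m\times N}$ and $g\in\RR^m$ be Gaussian.
\begin{enumerate}[(i)]
\item For $S\subseteq\Sp^{N-1}$, $Z\subseteq\RR^m$ and $t>0$,
\[
\PP\big(\dist(WS,Z)=0\big)\leq 2\PP\big(\dist(g,Z)\leq w(S)+t\big)+2e^{-t^2/2}.
\]
\item Let $0\in X\subset\RR^N$ with $\rho=\sup_{x\in X}\|x\|<\infty$, and let $K\subseteq\RR^m$ be closed and convex with $0\in K$. Then
\[
\EE\sup_{x\in X}\dist(Wx,K)\leq\EE\dist(\rho g,K)+w(X).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With independent Gaussians $g'\in\RR^N$ and $g_0\in\RR$, consider the processes
\[
\ip{y}{Wx}+\|x\|\|y\|g_0\qquad\text{and}\qquad\|x\|\ip gy+\|y\|\ip{g'}x.
\]
Their covariances differ by $(\|x\|\|x'\|-\ip x{x'})(\|y\|\|y'\|-\ip y{y'})\geq0$, which vanishes for $x=x'$. Subtract $\ip yz$, maximize over unit vectors $y$, and take the infimum over $(x,z)\in S\times Z$. By Gordon's min-max inequality \cite{Gor}, $\dist(WS,Z)+g_0$ is stochastically larger than $\dist(g,Z)+\inf_{x\in S}\ip{g'}x$. Since $\PP(g_0\leq0)=\frac12$, Gaussian concentration of the last infimum gives (i).

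For (ii), write $\dist(z,K)=\sup_{\|y\|\leq1}(\ip yz-\sup_{k\in K}\ip yk)$. Apply Jensen's inequality in $g_0$ and then Slepian's inequality, and note that $r\mapsto\dist(rg,K)$ is non-decreasing.
\end{proof}

\subsection{Counting active neurons}

\begin{lemma}\label{lem:2n}
Almost surely, the following holds for every $\ell$. If each point of $S_{\ell-1}$ has at least $2n$ active neurons in layer $\ell$, then this layer is injective on $F_{\ell-1}(\RR^n)$.
\end{lemma}

\begin{proof}
The differences of points in $F_{\ell-1}(\RR^n)$ lie in finitely many subspaces of dimension at most $2n$, which are independent of $W_\ell$. Almost surely, any $2n$ rows of $W_\ell$ project to a frame for each of them. If $h\neq0$ and $h'$ have the same output, then all rows active for $h$ are orthogonal to $h-h'$. Hence $h=h'$.
\end{proof}

For a standard normal variable $g$ and $s>0$, let $P(s)=\PP(g>s)$ and $V(s)=\EE[g^2;0<g\leq s]$. We write $t_+$ and $t_-$ for the positive and negative part.

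\begin{lemma}\label{lem:active}
Let $\omega^2<V(s)$ and $w(S)\leq\omega\sqrt m$. With probability at least $1-Ce^{-cm}$, every $x\in S$ has at least $P(s)m$ active neurons in a Gaussian layer of width $m$. The constants depend only on $s$ and $\omega$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of vectors with fewer than $P(s)m$ positive entries. For $z\in Z$,
\[
\|g-z\|^2\geq\sum_{i:z_i\leq0}(g_i)_+^2\geq\sum_{i=1}^m\min\big((g_i)_+^2,s^2\big)-s^2P(s)m.
\]
The right-hand side has mean $V(s)m$. Apply Hoeffding's inequality and Lemma \ref{lem:gordon}(i).
\end{proof}

\subsection{Contraction of the Gaussian width}
A bound that loses even a small factor per layer would be useless at large depth. The next theorem gains instead. It assumes nothing about $S$, so the number of linear pieces never enters.

\begin{theorem}[Contraction]\label{thm:contr}
For $0<\omega<1$ there are $c,C>0$ such that the following holds for every subset $S$ of a unit sphere. If
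\[
w(S)^2\leq\big(\omega^2+\omega^3/100\big)m,
\]
then its normalized image under a Gaussian layer of width $m$ satisfies $w(S')^2\leq\omega^2m$ with probability at least $1-Ce^{-cm}$.
\end{theorem}

\begin{proof}
Choose $t<\omega$ with $t^2+t^3/50>\omega^2+\omega^3/100$. Let $g,g'\in\RR^m$ be independent Gaussian vectors, $g^\beta=g\cos\beta+g'\sin\beta$, and
\[
Z=\big\{z:\sigma(z)\neq0,\ \ip{g'}{\sigma(z)}\geq t\sqrt m\,\|\sigma(z)\|\big\}.
\]
For $z\in Z$ let $h=\sigma(z)/\|\sigma(z)\|$, let $J$ be its support, and put $a=\ip gh_+$ and $b=\ip{g'}h$. Outside $J$ the entries of $z$ are non-positive, and on $J$ the vector $z$ is a positive multiple of $h$. Therefore
\[
\|g-z\|^2\geq\sum_{i\notin J}(g_i)_+^2+\sum_{i\in J}g_i^2-a^2=\|g_+\|^2+\sum_{i\in J}(g_i)_-^2-a^2.
\]
Write $(a,b)=R(\cos\beta,\sin\beta)$ with $0<\beta\leq\pi/2$. Then $R=\ip{g^\beta}h$, and since $h\geq0$,
\[
a^2+b^2=R^2\leq\sum_{i\in J}(g_i^\beta)_+^2.
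\]
Inserting this and minimizing over $J$ gives
\begin{equation}\label{eq:pyth}
\|g-z\|^2\geq t^2m+\|g_+\|^2-\|g^\beta_+\|^2+\sum_{i=1}^m\min\big((g_i)_-^2,(g_i^\beta)_+^2\big).
\end{equation}
Both squared norms have mean $m/2$. In polar coordinates, each minimum is seen to have mean
\[
\frac2\pi\int_0^{\beta/2}\sin^2s\,ds=\frac{\beta-\sin\beta}{2\pi}\geq\frac{\min(\beta,1)^3}{40}.
\]
By Bernstein's inequality and a finite net of angles, all three sums are within any prescribed multiple of $m$ of their means, uniformly in $\beta$, except with probability $Ce^{-cm}$. In particular $R^2\leq m$, so $\beta\geq\sin\beta\geq t$. Now \eqref{eq:pyth} yields $\dist(g,Z)^2\geq(t^2+t^3/50)m$.

By Lemma \ref{lem:gordon}(i), applied conditionally on $g'$, we have $\sup_{h\in S'}\ip{g'}h\leq t\sqrt m$ except with probability $Ce^{-cm}$. Hence, for $W$ outside a set of probability $2Ce^{-cm}$, the median of this supremum over $g'$ is at most $t\sqrt m$. Its mean $w(S')$ exceeds the median by at most $2$.
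\end{proof}

Iterating the theorem brings $w(S)/\sqrt m$ below any prescribed positive number in a bounded number of layers, and keeps it there.

\begin{corollary}\label{cor:exp}
Let the widths be as in the main theorem, with $q_1\geq12$. For every fixed $L$, the map $F_L$ is injective w.h.p. If $q>4$, there are $L_0$ and $c>0$ such that $d_n\geq e^{cn}$ w.h.p.\ for every fixed $L\geq L_0$.
\end{corollary}

\begin{proof}
We have $w(S_0)^2\leq n\leq m_1/12$, and Theorem \ref{thm:contr} preserves this bound. Since
\[
P(0.95)>0.171>\tfrac16\qquad\text{and}\qquad V(0.95)>0.087>\tfrac1{12},
\]
Lemmas \ref{lem:active} and \ref{lem:2n} apply to the first $L$ layers.

For $q>4$ choose $s>0$ with $P(s)>2/q$ and $0<\omega^2<V(s)$. If $L_0$ is large enough, Theorem \ref{thm:contr} gives $w(S_L)^2\leq\omega^2\lceil qn\rceil$ w.h.p. Each further layer preserves this bound and is injective on the current image, except with probability $Ce^{-c'n}$. A union bound finishes the proof.
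\end{proof}

\section{Interplay of Redundancy and Depth}\label{sec:depth}
For a fixed input, the numbers of active neurons in layers of width $m$ are independent $\mathrm{Bin}(m,\frac12)$ variables until one of them is zero. For $m=\lceil qn\rceil$, $q>4$ and $0\leq\eps<2$, Stirling's formula gives
\begin{equation}\label{eq:binom}
\tfrac1n\log\PP\big(\mathrm{Bin}(m,\tfrac12)\leq(2-\eps)n\big)\to-q\big(\log2-H((2-\eps)/q)\big).
\end{equation}
So $e^{\gamma(q)n}$ is the depth at which \emph{one} input first has fewer than $2n$ active neurons. We show that all inputs last equally long.

\begin{theorem}[Maximal depth]\label{thm:depth}
Let $q_1\geq12$, $q>4$ and $L\geq L_0$. For every $\eps>0$, we have $d_n\geq e^{(\gamma(q)-\eps)n}$ w.h.p.
\end{theorem}

The reason is that, well before injectivity is at risk, all inputs come to share their activation pattern. In the next two subsections all layers have width $m$. We call $S\subseteq\Sp^{m-1}$ \emph{narrow} if there is a unit vector $e$ such that every point of $S$ is a positive multiple of some $e+\xi$ with $\xi\perp e$ and $\|\xi\|\leq m^{-10}$.

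\subsection{Common activation patterns}

\begin{lemma}\label{lem:frozen}
If $S$ is narrow, then with probability at least $1-Cm^{-2}$ all points of $S$ have the same active neurons in every subsequent layer.
\end{lemma}

\begin{proof}
Let $h_\ell$ be the image of $e$ after $\ell$ layers, and $u_\ell$ its derivative in a unit direction $\xi\perp e$. As long as $h_\ell\neq0$, write $u_\ell=a_\ell h_\ell+\|h_\ell\|b_\ell$ with $b_\ell\perp h_\ell$. Afterwards put $b_\ell=0$. The rows of the next layer satisfy
\begin{equation}\label{eq:ratio}
\frac{\ip{u_\ell}{\phi_i}}{\ip{h_\ell}{\phi_i}}=a_\ell+\|b_\ell\|\zeta_{\ell,i},
\end{equation}
where the $\zeta_{\ell,i}$ are standard Cauchy variables independent of the past. Moreover, $a_0=0$ and $a_{\ell+1}$ is a convex combination of these ratios. So all ratios in all layers are bounded in modulus by
\[
R(\xi)=\sum_\ell\|b_\ell\|\max_i|\zeta_{\ell,i}|.
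\]

If $k$ neurons are active, then $\|b_{\ell+1}\|/\|b_\ell\|$ is a ratio $X=\chi_{k-1}/\chi_k$ of independent chi variables, and it is zero for $k\leq1$. For $k\geq2$ the chi moments give $\EE X=1$. Also, $|\sqrt X-1|\geq c/\sqrt k$ with probability at least $c$. Thus
\[
\EE\sqrt X=1-\tfrac12\EE(\sqrt X-1)^2\leq1-c/m.
\]
Subadditivity of the square root gives $\EE R(\xi)^{1/2}\leq Cm^2$. For an orthonormal basis $(\xi_j)$ of $e^\perp$, Markov's inequality now yields $\sum_jR(\xi_j)<m^{10}$ except with probability $Cm^{-2}$.

On this event the ratios \eqref{eq:ratio} have modulus less than one for every direction $\xi\perp e$ with $\|\xi\|\leq m^{-10}$. By induction, $e+\xi$ is then mapped to $h_\ell+u_\ell$ and has the same active neurons as $e$.
\end{proof}

\subsection{Collapse of the image}

\begin{proposition}\label{prop:collapse}
Let $\eta>0$ and let $m$ be large enough. For every $S\subseteq\Sp^{m-1}$, with probability at least $e^{-\eta m}$ one of its next $m$ normalized images is narrow.
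\end{proposition}

\begin{proof}
\emph{Step 1: making the set small.} By Theorem \ref{thm:contr} we may assume that $w(S)/\sqrt m$ is as small as we wish, and stays so for any bounded number of layers. Fix $e\in S$. Let
\[
\varkappa(\cos\theta)=\big(\sin\theta+(\pi-\theta)\cos\theta\big)/\pi
\]
be the arc-cosine kernel. Symmetrization with random signs $\epsilon_i$ and the contraction principle give
\[
\EE\sup_{x\in S}\Big|\ip{\sigma(We)}{\sigma(Wx)}-\frac m2\varkappa(\ip ex)\Big|\leq4\,\EE\sup_{x\in S}\Big|\sum_i\epsilon_i\sigma(\ip e{\phi_i})\ip x{\phi_i}\Big|.
\]
Conditioning on $We$ bounds the right-hand side by $C\sqrt m\,(w(S)+1)$. By Lemma \ref{lem:gordon}(ii) for the negative orthant,
\[
\EE\sup_{x\in S}\|\sigma(Wx)\|\leq\sqrt{m/2}+w(S)+1.
\]
So, with probability close to one, a layer replaces $\inf_{x\in S}\ip ex$ by at least its image under $\varkappa$, up to an error as small as we wish. The function $\varkappa$ is continuous and increasing, with $\varkappa(t)>t$ for $t<1$. Hence a bounded number of layers brings all points close to the image of $e$.

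We now describe the set by the rays through $e+X$, where $e$ is the current reference point and $0\in X\subset e^\perp$. Put
\[
\rho=\sup_{\xi\in X}\|\xi\|,\qquad\omega=w(X)/\sqrt m,\qquad\Pi=\rho^2+\omega.
\]
We have shown that for any $\Pi_0>0$, a bounded number of layers achieves $\Pi\leq\Pi_0$ with probability at least $\frac12$.

\emph{Step 2: one tilted layer.} Suppose that $\Pi\leq\Pi_*$ for a small absolute constant $\Pi_*$. Let $\eps=\max(\Pi,1/m)^{1/8}$, so that $\omega\leq\rho\leq\eps^4$. We change the law of $z=We$ to $N(0,(1+\lambda)^2I)$, where $0\leq\lambda\leq1$, and leave $W$ unchanged on $e^\perp$. Consider the event $\mathcal G$ that
\[
\|\sigma(z)\|\geq(1+\lambda)(1-\eps)\sqrt{m/2},\quad\#\{z_i>0\}\leq(1+\eps)\tfrac m2,\quad\#\{|z_i|\leq\eps^2\}\leq\eps^2m,
\]
and $\|W|_{e^\perp}\|\leq3\sqrt m$. It fails with probability at most $C\exp(-cm^{3/4})$. Fix $z$ with the first three properties and split
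\[
Y(\xi):=\sigma(z+W\xi)-\sigma(z)=Y_1(\xi)+Y_2(\xi)+Y_3(\xi).
\]
Here $Y_1(\xi)$ is the restriction of $W\xi$ to $\{z_i>0\}$. The terms $Y_2$ and $Y_3$ are the restrictions of the remainder to $\{|z_i|\leq\eps^2\}$ and to its complement. The $i$-th entry of the remainder is a $1$-Lipschitz function of $(W\xi)_i$ with modulus at most $(|(W\xi)_i|-|z_i|)_+$.

A direct computation for $Y_1$ and the Sudakov--Fernique inequality for $Y_2$ give
\[
\EE w(Y_1(X))\leq\sqrt{(1+\eps)m/2}\;w(X),\qquad\EE w(Y_2(X))\leq\eps\sqrt m\,w(X).
\]
Lemma \ref{lem:gordon}(ii) with $K=[-\eps^2,\eps^2]^m$ gives
\[
\EE\sup_{\xi\in X}\|Y_3(\xi)\|\leq C\sqrt m\,\rho^3/\eps^4+w(X)\leq C\sqrt m\,\Pi.
\]
On $\mathcal G$, every $Y_3(\xi)$ has at most $9m\rho^2/\eps^4\leq9\eps^4m$ non-zero entries. The unit vectors with this sparsity have Gaussian width at most $C\eps\sqrt m$. Altogether,
\[
\frac{\sqrt2}{m}\EE[w(Y(X));\mathcal G]\leq\omega+C\eps\Pi.
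\]
Next, bound $\sup\|Y_1\|$ and $\sup\|Y_2\|$ by applying Lemma \ref{lem:gordon}(ii) with $K=\{0\}$ to the corresponding rows of $W$. The suprema in that lemma have variance at most $\rho^2$, so
\[
\frac2m\EE\sup_{\xi\in X}\|Y(\xi)\|^2\leq\big((1+C\eps)\rho+C\omega\big)^2\leq\rho^2+C\eps\Pi.
\]

The new reference point is $e'=\sigma(z)/\|\sigma(z)\|$. The new set $X'$ is the image of $Y(X)/\|\sigma(z)\|$ under
\[
y\mapsto\frac{y-\ip y{e'}e'}{1+\ip y{e'}}.
\]
On $\mathcal G$ this map is applied in a ball of radius $C\rho$, where it is $(1+C\rho)$-Lipschitz. We conclude that $\EE[\Pi';\mathcal G]\leq(1+C_0\eps)\Pi/(1+\lambda)$ with an absolute constant $C_0$. For $\lambda=(C_0+2)\eps$ this gives
\begin{equation}\label{eq:super}
\EE[\Pi';\mathcal G]\leq(1-\eps)\Pi.
\end{equation}

\emph{Step 3: the cost of tilting.} Start from $\Pi\leq\Pi_0\leq\Pi_*/4$. Let $\QQ$ be the law under which every layer is tilted in this way, until $\Pi\leq m^{-20}$, or $\Pi>\Pi_*$, or $\mathcal G$ fails, or $m^{1/6}$ layers have passed. Let $\mathcal A$ be the event that we stop for the first reason. On $\mathcal A$ the image is narrow. By \eqref{eq:super} and $\eps\geq m^{-1/8}$,
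\[
\QQ(\mathcal A)\geq1-\Pi_0/\Pi_*-o(1)\geq\tfrac12.
\]
By Jensen's inequality, $U=\Pi^{1/8}$ decreases in the mean by at least $\eps U/8$ per layer. Also $\eps^2\leq\eps U+m^{-1/4}$. A tilted layer has relative entropy at most $m\lambda^2$, so
\[
\mathrm{KL}(\QQ\|\PP)\leq Cm\,\EE_\QQ\sum\eps^2\leq Cm\big(\Pi_0^{1/8}+m^{-1/12}\big).
\]
Finally, $\QQ(\mathcal A)\log(1/\PP(\mathcal A))\leq\mathrm{KL}(\QQ\|\PP)+\log2$. Choosing $\Pi_0$ small proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Take $c$ from Corollary \ref{cor:exp} and $\eta=c/(4q)$. Apply Proposition \ref{prop:collapse} to $e^{2\eta m}$ consecutive blocks of $m$ layers. W.h.p.\ the image becomes narrow before depth $e^{cn}$, at a time when the network is still injective. This is a stopping time. By Lemma \ref{lem:frozen}, w.h.p.\ all non-zero inputs have from then on the same active neurons as one fixed input. By \eqref{eq:binom}, w.h.p.\ that input has at least $2n$ active neurons in every layer up to depth $e^{(\gamma(q)-\eps)n}$. Lemma \ref{lem:2n} finishes the proof.
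\end{proof}

\section{Bottlenecks and Collisions}\label{sec:coll}
We now show that $2n$ active neurons are also needed. Topology alone cannot give this, since the image of an injective network is homeomorphic to $\RR^n$. We call a map \emph{piecewise linear} if its domain is a finite union of closed polyhedral cones on each of which it is linear.

\begin{theorem}[Bottlenecks]\label{thm:bottle}
There is an absolute constant $q_0$ such that the following holds for every $\eps>0$. Let $W_1\in\RR^{m\times n}$ and $W_2\in\RR^{N\times m}$ be independent and Gaussian, with $m\geq q_0n$ and $N$ arbitrary. Let $G$ be a piecewise linear map on $\RR^N$, possibly random but independent of $(W_1,W_2)$. Suppose that its Jacobian at an independent Gaussian point has rank at most $(2-\eps)n$ w.h.p. Then $G\circ W_2\circ\sigma\circ W_1$ is not injective w.h.p.
\end{theorem}

The theorem also covers a linear output layer. For such networks the end-to-end doubling of the dimension in \cite{Put} is therefore asymptotically optimal. The main step of the proof is a bound with a much smaller probability.

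\begin{proposition}\label{prop:weak}
In the same setting, suppose that the rank is at most $k=2n-8$ w.h.p. Then, w.h.p.\ over $(W_2,G)$,
\[
\PP\big(G\circ W_2\circ\sigma\circ W_1\text{ is not injective}\mid W_2,G\big)\geq\exp(-3n^{2/3}).
\]
\end{proposition}

We write $W=W_1$, with rows $\phi_i$, and $p=n/m$. Throughout, $p$ is below a small absolute constant and $n$ is large. By adding rows to $W_2$ that $G$ ignores, we may assume $N\geq k$. Let $\mathcal O$ be the union of the interiors of the pieces on which $G$ has rank at most $k$. For $z\in\mathcal O$ choose a $k\times N$ matrix $P_z$ with orthonormal rows, constant on each piece, whose kernel lies in the kernel of the Jacobian of $G$ at $z$.

\subsection{Secants at a vertex}
A \emph{vertex} is a unit vector $x$ orthogonal to the rows in a set $I$ of size $n-1$. Almost surely these rows are independent and no other row is orthogonal to $x$. Let $D$ be diagonal, with arbitrary $D_i\in[0,1]$ for $i\in I$ and $D_i=\one\{\ip x{\phi_i}>0\}$ otherwise. Put
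\[
M=\sqrt{2/m}\,DW,\qquad h=Mx/\|Mx\|.
\]
The vector $h$ is the normalized output of the first layer at $x$. It does not depend on $(D_i)_{i\in I}$.

\begin{lemma}\label{lem:secant}
If $z=W_2h\in\mathcal O$ and $P_zW_2u=0$ for some $u\neq0$ in the range of $M$, then $G\circ W_2\circ\sigma\circ W$ is not injective.
\end{lemma}

\begin{proof}
Write $u=Mv$. For $i\in I$ prescribe $\ip y{\phi_i}=-(1-D_i)\ip v{\phi_i}$ if $\ip v{\phi_i}\geq0$, and $\ip y{\phi_i}=-D_i\ip v{\phi_i}$ otherwise. These equations have a solution $y$. For small $t>0$,
\[
\sigma\big(W(x+ty+tv)\big)-\sigma\big(W(x+ty)\big)=tDWv.
\]
Since $G$ is linear near $W_2\sigma(Wx)$, the two inputs have the same output.
\end{proof}

The vector $v$ and the numbers $D_i$ provide about $2n$ parameters. The rest of the network enters only through the matrix $P_z$, however deep it is. We shall average over exponentially many vertices.

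Given $W$, draw a \emph{sample} as follows. Choose $I$, the sign of $x$, and $(D_i)_{i\in I}$ uniformly and independently. Choose $v$ uniformly on the unit sphere of $x^\perp$. Let $u$ be the normalized component of $Mv$ orthogonal to $h$. Call the sample \emph{regular} if
\[
\prod_{i\in I}|\ip v{\phi_i}|\geq4^{-n}\qquad\text{and}\qquad\sum_{i\in I}\ip v{\phi_i}^4\leq64n.
\]
A sample is regular w.h.p. Indeed, we may obtain $v$ by projecting an independent uniform unit vector $v_0$ onto $x^\perp$ and normalizing. For $i\in I$, the numbers $\ip v{\phi_i}$ are then the independent Gaussians $\ip{v_0}{\phi_i}$ times a common factor, which lies in $[1,2]$ w.h.p.

For $0<s\leq1$ put
\[
f_s(z,y)=\frac{\one\{z\in\mathcal O,\ \|P_zy\|\leq s\}}{\PP(\chi_k\leq s)},\qquad Z_s=\EE\big[f_s(W_2h,W_2u);\text{ regular}\mid W,W_2,G\big].
\]
Samples for which $h$ or $u$ is undefined contribute zero.

\subsection{The second moment}
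For two samples, the second one marked by primes, define $\tau\in[0,1]$ by
\begin{equation}\label{eq:tau}
1-\tau=\min_{c^2+c'^2=1}\dist\big(cu+c'u',\spn(h,h')\big)^2.
\end{equation}
The following bound holds no matter how $P_z$ depends on $z$.

\begin{lemma}\label{lem:corr}
Taking the expectation over $W_2$ only,
\[
\EE\big[f_s(W_2h,W_2u)f_s(W_2h',W_2u')\big]\leq2(1-\tau^2)^{-k/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tau}, the Gram matrix of $(h,u,h',u')$ dominates $(1-\tau)\operatorname{diag}(0,1,0,1)$. So $W_2(h,u,h',u')$ has the law of
\[
\big(z,\ \sqrt\tau y+\sqrt{1-\tau}\zeta,\ z',\ \sqrt\tau y'+\sqrt{1-\tau}\zeta'\big).
\]
Here each of $(z,y)$ and $(z',y')$ is a pair of independent Gaussian vectors, and the Gaussian vectors $\zeta,\zeta'$ are independent of each other and of the rest. Integrate over $\zeta,\zeta'$ and apply Cauchy--Schwarz. This bounds the expectation by $\EE f_s(z,y_1)f_s(z,y_2)$, where $y_1,y_2$ have correlation $\tau$ and are independent of $z$. Given $z$, the joint density of $(P_zy_1,P_zy_2)$ on the product of the unit balls is at most $e^{1/2}(1-\tau^2)^{-k/2}$ times the product of its marginals.
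\end{proof}

To estimate $\tau$ we need two properties of $W$. For a Gaussian vector $\phi$ let
\[
K(x,x')=2\,\EE\big[\phi\phi^\top;\ip x\phi>0,\ \ip{x'}\phi>0\big],
\]
so that $K(x,x)$ is the identity. Let $\mathcal W$ be the event that the following hold, with a small absolute constant $c_0$.
\begin{itemize}
\item[(W1)] $\|M^\top M'-K(x,x')\|\leq\eta$ for all vertices $x,x'$ and all $D,D'$.
\item[(W2)] Let $x,x'$ be unit vectors at angle $\theta\in[p^{2/3},\pi/2]$, let $v\perp x$ be a unit vector, and let $t\in\RR$. Then at least $c_0\theta m$ rows satisfy $\ip x{\phi_i}>0>\ip{x'}{\phi_i}$ and $|\ip{v+tx}{\phi_i}|\geq0.1$.
\end{itemize}

\begin{lemma}\label{lem:good}
For every $\eta>0$ and all sufficiently small $p$, we have $\PP(\mathcal W)\geq1-Ce^{-n}$.
\end{lemma}

\begin{proof}
Boolean combinations of four affine half-spaces have VC dimension at most $Cn$. We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}. With probability at least $1-e^{-n}$, every such set of Gaussian measure $\mu$ contains a fraction at least $\mu-C\sqrt{\mu p\log(1/p)}$ of the rows.

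Consider the set in (W2) and condition on a value $\ip x\phi\in(0,\theta/2)$. Then $\ip{x'}\phi<0$ has probability at least $\PP(g<-1)>0.15$, while $|\ip{v+tx}\phi|<0.1$ has probability at most $0.08$. Hence $\mu\geq c\theta$, and (W2) follows.

For (W1), test the symmetric matrix on a unit vector $a$ and truncate $\ip a{\phi_i}^2$ at a level $R$. Apply the inequality to the level sets and their complements. The truncated averages, with or without the two indicators, are then within $CR\sqrt{p\log(1/p)}$ of their means. The rows in $I\cup I'$ contribute at most $2pR$ to them. Moreover, $\|Wa\|^2/m=1+O(\sqrt p)$ uniformly in $a$, except with probability $2e^{-n}$. So the average discarded by the truncation is at most $\EE(g^2-R)_++CR\sqrt{p\log(1/p)}$. Choose $R$ large and then $p$ small.
\end{proof}

At infinite width, the vectors $h$ and $u$ are replaced by the functions
\[
\phi\mapsto\sqrt2\,\one\{\ip x\phi>0\}\ip x\phi\qquad\text{and}\qquad\phi\mapsto\sqrt2\,\one\{\ip x\phi>0\}\ip v\phi
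\]
in Gaussian $L^2$-space, and likewise for $h',u'$. Let $\tau_\infty$ be the resulting value of \eqref{eq:tau}. Let $\theta$ be the angle between $x$ and $x'$, and $s(\theta)=\sin\min(\theta,\pi/2)$. Fix a plane containing $x$ and $x'$. Let $a,a'$ be the lengths of the projections of $v,v'$ onto it, and let $r$ be the cosine between their components orthogonal to it. The next lemma is proved in Appendix A.

\begin{lemma}\label{lem:kernel}
For every $\theta_0>0$ there is $\eta_0>0$ such that for $\theta\geq\theta_0$ we have $\tau_\infty\leq1-\eta_0$ and
\[
(1-\tau_\infty^2)^{1+\eta_0}\geq s(\theta)\sqrt{(1-a^2)(1-a'^2)(1-r^2)}.
\]
\end{lemma}

\begin{proposition}[Second moment]\label{prop:second}
If $\eta$ and then $p$ are small enough, then $\EE[Z_s^2;\mathcal W]\leq C$ for all $0<s\leq1$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:corr} it suffices to bound the expectation of $(1-\tau^2)^{-k/2}$ on the event that $\mathcal W$ holds and two independent samples are regular.

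Suppose that $|I\cap I'|=j$. Given the common rows, $x$ and $x'$ are independent and uniform on a sphere of dimension $n-1-j$. On $\Sp^d$, a cap of radius $\theta\leq\pi/2$ has measure at most $\frac12\sin^d\theta$. Hoeffding's comparison of the hypergeometric law of $j$ with the binomial law thus gives
\begin{equation}\label{eq:angle}
\PP\big(s(\theta)\leq t\big)\leq\EE\,t^{\,n-1-j}\leq\big(p+(1-p)t\big)^{n-1},\qquad0<t<1.
\end{equation}

\emph{Small angles.} Let $\delta=\dist(u,V)$ with $V=\spn(h,h',u')$, and define $\delta'$ symmetrically. Then $1-\tau\geq\min(\delta,\delta')^2/2$, so it is enough to bound $2^{k/2}\delta^{-k}$. Condition on $W\in\mathcal W$, on $(I,x)$, and on the second sample. This fixes $V$ and $\theta$.

If $\delta\leq t\leq1$, then $Mv$ is within $3t$ of a point of a fixed net of size $(C/t)^3$ in $V$. Fix this point. The rows of $M$ outside $I$ do not depend on $(D_i)_{i\in I}$, and by (W1) they form a matrix with singular values at least $\frac12$. These coordinates confine $v$ to a set of measure at most $(Ct)^{n-2}$. Given a regular $v$, the coordinates of $Mv$ in $I$ have a density bounded by $4^nm^{(n-1)/2}$. They fall into a given ball of radius $3t$ with probability at most $C^n(t/\sqrt p)^{n-1}$. Hence
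\[
\PP(\delta\leq t)\leq C^nt^{n-5},\qquad\PP(\delta\leq t,\text{ regular})\leq C^np^{-n/2}t^{2n-6}.
\]
The second bound gives $\EE[\delta^{-k};\text{ regular}]\leq C^np^{-n/2}$.

If $p^{2/3}\leq\theta\leq\pi/2$, then $h'$ and $u'$ vanish on the rows counted in (W2), so $\delta\geq c\sqrt\theta$. The first bound then gives $\EE\delta^{-k}\leq C^n\theta^{-n/2}$. By \eqref{eq:angle} and a dyadic decomposition, the angles $\theta\leq\theta_0$ contribute at most
\[
C^n\big(p^{n/6-1}+\theta_0^{n/2-1}\big).
\]
Here $C$ is absolute. We fix $\theta_0$ so small that this is at most $1$ whenever $p^{2/3}\leq\theta_0$.

\emph{Large angles.} Let $\theta\geq\theta_0$ and condition on everything except $v,v'$. By Schur's formula, $\tau$ is the largest eigenvalue of
\[
B^\top\Gamma^{-1}B-\begin{pmatrix}0&\ip u{u'}\\ \ip u{u'}&0\end{pmatrix},\qquad B=\begin{pmatrix}0&\ip h{u'}\\ \ip{h'}u&0\end{pmatrix},
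\]
where $\Gamma$ is the Gram matrix of $h,h'$. By (W1), $\ip h{h'}=\varkappa(\cos\theta)+O(\eta)$, so $\Gamma^{-1}$ is bounded.

Again by (W1), each of $\ip u{u'}$, $\ip{h'}u$, $\ip h{u'}$ is $1+O(\eta)$ times a fixed bilinear or linear form in $v,v'$. This form differs from its infinite-width counterpart by a form of norm at most $C\eta$. Let $X$ be the sum of the moduli of the three infinite-width forms and of the three differences divided by $C\eta$. Then $X\leq6$, concentration on the sphere gives $\EE e^{cnX^2}\leq C$, and
\[
\tau_\infty\leq CX,\qquad|\tau-\tau_\infty|\leq C\eta X.
\]
For small $\eta$, Lemma \ref{lem:kernel} therefore gives
\[
(1-\tau^2)^{-k/2}\leq\Big(s(\theta)\sqrt{(1-a^2)(1-a'^2)(1-r^2)}\Big)^{-n/(1+\eta_0)}e^{C\eta nX^2}.
\]
Apply H\"older's inequality with exponent $1+\eta_0/2$ on the first factor. The second factor has a bounded moment if $\eta$ is small. Since $\theta,a,a',r$ are independent, it remains to bound four negative moments of order at most $(1-\eta_1)n$, for a constant $\eta_1>0$.

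Each of $\sqrt{1-a^2}$, $\sqrt{1-a'^2}$, $\sqrt{1-r^2}$ is at most $t$ with probability at most $t^{n-3}$. For $t\geq\sin\theta_0$, the right-hand side of \eqref{eq:angle} is at most $t^{(1-p/\sin\theta_0)(n-1)}$. So all four moments are bounded once $p<\frac12\eta_1\sin\theta_0$.
\end{proof}

\subsection{The first moment}
We need a lower bound on the first moment for a typical $W_2$, and not just on average.

\begin{proposition}[First moment]\label{prop:first}
W.h.p.\ over $(W_2,G)$,
\[
\liminf_{s\to0}\EE[Z_s\mid W_2,G]\geq\tfrac12\exp(-n^{2/3}).
\]
\end{proposition}

\begin{proof}
Draw $W$ and a sample. The numbers $\ip x{\phi_i}$ and $\ip v{\phi_i}$, $i\notin I$, are independent Gaussians. Condition on $I$ and $h$. Let $E$ be the space of vectors that are orthogonal to $h$ and supported on the support of $h$. Its dimension $d$ is at least $m/3$ w.h.p.

The vector $u$ is proportional to $y+b$, where $y$ is Gaussian in $E$ and $b=(D_i\ip v{\phi_i})_{i\in I}$ is independent of $y$. Let $\nu$ be the law of $b$, restricted to regular samples. It has mass at least $\frac12$ and is invariant under sign changes of the coordinates. On its support, $\sum b_i^4\leq64n$ and $\|b\|^2\leq8n$.

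Condition also on $G$ and on $z=W_2h$, which lies in $\mathcal O$ w.h.p. The restrictions $B_1,B_2$ of $P_zW_2$ to $E$ and $\RR^I$ are independent Gaussian matrices. Let $Y_s$ be the integral of $f_s(z,W_2u)$ over $y$ and $\nu$. With $\Sigma=B_1B_1^\top$, conditioning on $B_1y$ and dominated convergence give
\[
Y_s\to Y=\det(\Sigma)^{-1/2}\int\Psi\big(\|b\|^2,\ b^\top B_2^\top\Sigma^{-1}B_2b\big)\,d\nu(b)\qquad(s\to0),
\]
where $\Psi(t,t')=e^{-t'/2}\,\EE(\chi^2_{d-k}+t+t')^{k/2}$. We claim that $Y\geq\exp(-n^{2/3})$ w.h.p., uniformly in $d\geq m/3$.

First, $\EE Y_s\geq\frac12$. As in Lemma \ref{lem:corr}, $\EE Y_s^2\leq2\,\EE(1-\varrho^2)^{-k/2}$, where $\varrho$ is the cosine between two independent copies $y+b$ and $y'+b'$. Concentration on the sphere and Hoeffding's inequality for $\ip b{b'}$ give $\PP(|\varrho|\geq t)\leq Ce^{-cdt^2}$. Moreover,
\[
1-\varrho^2\geq\frac{\dist(y,\RR y')^2}{\|y\|^2+8n},
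\]
so the chi moments give $\EE(1-\varrho^2)^{-k}\leq C^k$. For $|\varrho|\leq\frac12$ use $(1-\varrho^2)^{-k/2}\leq e^{k\varrho^2}$, and otherwise use Cauchy--Schwarz. Since $k/d\leq6p$ is small, $\EE Y_s^2\leq C$. Hence $\EE Y\geq\frac12$ and $\EE Y^2\leq C$. The Paley--Zygmund inequality gives $\PP(Y\geq\frac14)\geq c$.

Second, consider the set where the singular values of $B_1$ lie in $[\frac12\sqrt d,2\sqrt d]$ and $\|B_2\|\leq4\sqrt n$. It has probability at least $1-Ce^{-cn}$. On this set $\log\det\Sigma$ is $C$-Lipschitz and $b^\top B_2^\top\Sigma^{-1}B_2b$ is $C\sqrt n$-Lipschitz in the Frobenius norm. Also $|\partial_{t'}\log\Psi|\leq\frac12$. This follows from $k\leq d-k$ and from $\EE X^{k/2}\geq\EE X\,\EE X^{k/2-1}$ for positive variables $X$. So $\log Y$ agrees on this set with a $C\sqrt n$-Lipschitz function of $(B_1,B_2)$. Gaussian concentration now proves the claim.

By Markov's inequality, w.h.p.\ over $(W_2,G)$ the conditions $z\in\mathcal O$ and $Y\geq\exp(-n^{2/3})$ hold with probability at least $\frac12$ over $(I,h)$. Fatou's lemma finishes the proof.
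\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
Since $\EE[Z_s\mid W]\leq1$, Lemma \ref{lem:good} and Proposition \ref{prop:second} show that
\[
R_s=\EE\big[Z_s^2\one_{\mathcal W}+e^nZ_s\one_{\mathcal W^c}\mid W_2,G\big]
\]
has expectation at most $C$. By Fatou's lemma, $\liminf_{s\to0}R_s<n$ w.h.p. Along a suitable sequence $s\to0$, Cauchy--Schwarz and Proposition \ref{prop:first} give
\[
\PP(Z_s>0,\ \mathcal W\mid W_2,G)\geq\frac1n\Big(\tfrac14e^{-n^{2/3}}-ne^{-n}\Big)^2\geq e^{-3n^{2/3}}.
\]
These events decrease as $s\to0$. There are finitely many vertices, and on $\mathcal W$ the vector $u$ depends continuously on the parameters $(D,v)$, which range over a compact set. So on the intersection of the events, some sample satisfies the hypothesis of Lemma \ref{lem:secant}.
\end{proof}

\subsection{From small to high probability}
A few more input dimensions turn this bound into a statement w.h.p. A property of subspaces is \emph{increasing} if it passes to larger subspaces. The following lemma is proved in Appendix B.

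\begin{lemma}\label{lem:boost}
Let $\mathcal P$ be a measurable increasing property of subspaces of $\RR^m$ that holds for $\RR^m$. For independent Gaussian vectors $\xi_1,\xi_2,\dots$, let $T$ be the first $j$ with $\spn(\xi_1,\dots,\xi_j)\in\mathcal P$. With an absolute constant $C_1$,
\[
\log\EE e^{-\lambda T}\leq-\frac{\lambda\,\EE T}{1+C_1\lambda}\quad\text{for }0<\lambda\leq\tfrac1{32},\qquad\operatorname{Var}T\leq2C_1\EE T.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:bottle}]
Let $n'=\lceil(1-\eps/4)n\rceil$, so that $(2-\eps)n\leq2n'-8$ for large $n$. Fix $(W_2,G)$ for which Proposition \ref{prop:weak} holds with input dimension $n'$. Let $\mathcal P$ be the property that $G\circ W_2\circ\sigma$ is not injective on the subspace, and take the columns of $W_1$ as $\xi_1,\dots,\xi_n$. Then $\PP(T\leq n')\geq\exp(-3n^{2/3})$. Lemma \ref{lem:boost} with $\lambda=n^{-1/6}$ gives
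\[
\EE T\leq(1+C_1\lambda)\big(n'+3n^{2/3}/\lambda\big)\leq n'+Cn^{5/6}.
\]
By Chebyshev's inequality, $T\leq n$ w.h.p.
\end{proof}

\begin{proof}[Proof of the main theorem]
The lower bounds on $d_n$ are Corollary \ref{cor:exp} and Theorem \ref{thm:depth}. For the upper bounds, apply Theorem \ref{thm:bottle} to
\[
G=\sigma\circ W_\ell\circ\dots\circ\sigma\circ W_3\circ\sigma.
\]
The rank of its Jacobian at a point is at most the smallest number of active neurons along the orbit of that point.

If $q<4$, layer $L+1$ has $(q/2+o(1))n$ active neurons w.h.p., so $F_{L+1}$ is not injective. If $q>4$ and $\ell\geq e^{(\gamma(q)+\eps')n}$, then \eqref{eq:binom} provides $\eps>0$ such that w.h.p.\ some layer up to $\ell$ has at most $(2-\eps)n$ active neurons. So $F_\ell$ is not injective.
\end{proof}

\subsubsection*{Remarks on the limitations}
The constant $q_0$ is not explicit. For $12\leq q_1<q_0$ we prove only the lower bounds on $d_n$. The biases are zero throughout, and we do not determine the threshold of an individual layer at a fixed small depth. Finally, injectivity is meant exactly. By Section \ref{sec:depth} the image eventually collapses towards a ray, so at these depths the inverse is very badly conditioned.

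\section{Conclusion}
For Gaussian ReLU networks with sufficiently wide initial layers, injectivity at large depth is decided by a simple count. Up to $o(n)$, the network is injective as long as one fixed input keeps $2n$ active neurons in every layer. This gives the critical redundancy four and the maximal depth $2^m/\binom m{2n}$. In particular, late layers can be narrower than the first layer has to be. Natural next questions are whether $2n$ active neurons remain necessary after a narrow first layer, and whether networks of redundancy close to four can be inverted in polynomial time.

\section*{Appendix}
\subsection*{A - The Infinite-Width Kernel}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $\kappa=1-\theta/\pi$ and $A_\pm=1\pm\sin\theta/\pi$. Let $u_0,u_0'$ be the functions $u,u'$ that arise when $v,v'$ are the rotations of $x,x'$ by a right angle within the plane. With a suitable orientation, integration in polar coordinates gives
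\[
\ip h{h'}=\kappa\cos\theta+\frac{\sin\theta}\pi,\qquad\ip{u_0}{u_0'}=\kappa\cos\theta-\frac{\sin\theta}\pi,
\]
and $\ip{u_0}{h'}=-\ip{u_0'}h=\kappa\sin\theta$. After projecting out $h$ and $h'$, the vectors $(u_0\pm u_0')/\sqrt2$ are therefore orthogonal, with squared norms
\[
g_1=\frac{A_-^2-\kappa^2}{A_--\kappa\cos\theta},\qquad g_2=\frac{A_+^2-\kappa^2}{A_++\kappa\cos\theta}\geq\frac{1-\kappa^2}2\geq\frac\theta{2\pi}.
\]
We have $3\sin\theta\leq\theta(2+\cos\theta)$, since $\theta-3\sin\theta/(2+\cos\theta)$ has derivative $(1-\cos\theta)^2/(2+\cos\theta)^2$. Together with $A_-\geq\kappa$ this gives
\[
\frac1{g_1}=\frac1{A_-+\kappa}+\frac\kappa{A_-+\kappa}\cdot\frac{\pi(1-\cos\theta)}{\theta-\sin\theta}\leq\frac1{A_-+\kappa}+\frac{3\pi}{2\theta}.
\]
This is at most $2\pi/\theta$ for $\theta\leq\pi/2$, and at most $5$ otherwise. Hence
\[
g_1,g_2\geq g:=\min\big(\theta/(2\pi),1/5\big).
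\]

The components of $v,v'$ orthogonal to the plane contribute functions that are orthogonal to $h,h',u_0,u_0'$ and have cosine $\kappa r$. Take $(c,c')$ optimal in \eqref{eq:tau} and put $b=c^2a^2+c'^2a'^2$. Then
\[
\tau_\infty\leq(1-g)b+\kappa|r|(1-b)\leq1-g.
\]
Let $y=b+r^2(1-b)$. By Cauchy--Schwarz,
\[
\tau_\infty^2\leq\big((1-g)^2b+\kappa^2(1-b)\big)y,
\]
while $1-y=(1-b)(1-r^2)\geq(1-a^2)(1-a'^2)(1-r^2)$. It remains to show that $(1-\tau_\infty^2)^{1+\eta_0}\geq s(\theta)\sqrt{1-y}$.

Let $\theta_0\leq\theta\leq2\pi/5$ and write $1-g=\cos\psi$. Then $\psi<\pi/4$. Also $\psi>\theta/2$, because $1-\cos(\theta/2)\leq\theta^2/8<\theta/(2\pi)$. Thus
\[
1-\tau_\infty^2\geq\sin^2\psi+(1-y)\cos^2\psi\geq\sin(2\psi)\sqrt{1-y}.
\]
By compactness, $\sin(2\psi)\geq(1+c)\sin\theta$ on this range. Since $1-\tau_\infty^2$ is bounded below, the claim follows for small $\eta_0$.

Let $\theta\geq2\pi/5$. Then $1-g=0.8$ and $\kappa\leq0.6$, so $\tau_\infty^2\leq(0.36+0.28y)y$. On $[0,1]$,
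\[
\frac12+\frac y8+\frac{y^2}{16}-(0.36+0.28y)\geq0.0475.
\]
For small $\eta_0$ we conclude that
\[
(1-\tau_\infty^2)^{1+\eta_0}\geq1-(1+\eta_0)\tau_\infty^2\geq1-\frac y2-\frac{y^2}8-\frac{y^3}{16}\geq\sqrt{1-y}.\qedhere
\]
\end{proof}

\subsection*{B - Increasing Properties of Subspaces}

\begin{proof}[Proof of Lemma \ref{lem:boost}]
We may assume $\{0\}\notin\mathcal P$. For a subspace $V\notin\mathcal P$ let $\pi(V)=\PP(V+\RR\xi_1\in\mathcal P)$. Let $R(V)$ be the number of fresh Gaussian vectors that must be added to $V$ to reach $\mathcal P$, and $r(V)=\EE R(V)$.

\emph{Step 1.} Suppose that $\pi(V)\geq e^{-t}$ for an integer $t\geq1$. Let $Z$ be the proportion of sign vectors $\epsilon\in\{\pm1\}^j$ for which adding $j^{-1/2}\sum_i\epsilon_i\xi_i$ to $V$ reaches $\mathcal P$. Then $\EE Z=\pi(V)$. Two such vectors are Gaussian with correlation $\varrho=\ip\epsilon{\epsilon'}/j$. By Gaussian hypercontractivity, both succeed with probability at most $\pi(V)^{2/(1+|\varrho|)}\leq\pi(V)^2e^{2t|\varrho|}$. Averaging over the signs gives
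\[
\PP(R(V)\leq j)\geq\PP(Z>0)\geq\frac{(\EE Z)^2}{\EE Z^2}\geq\tfrac12e^{-2t^2/j}.
\]
Using independent blocks of length $j=2t^2$, and then $j=8t$, we obtain for $\lambda\leq\frac1{32}$
\begin{equation}\label{eq:R}
\EE R(V)^2\leq Ct^4,\qquad\EE e^{-\lambda R(V)}\geq\tfrac12e^{-t/2}.
\end{equation}

\emph{Step 2.} Let $V_j=\spn(\xi_1,\dots,\xi_j)$. Let $T_i\geq T$ be the first $j$ at which $\mathcal P$ is reached when $\xi_i$ is omitted. These variables are bounded, and $T_i$ does not depend on $\xi_i$. Write $\operatorname{Ent}X=\EE X\log X-\EE X\log\EE X$. The modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM} states that
\[
\operatorname{Ent}(e^{-\lambda T})\leq\sum_i\EE\big[e^{-\lambda T_i}-e^{-\lambda T}+\lambda(T_i-T)e^{-\lambda T}\big].
\]
By Taylor's formula, the bracket is at most $\lambda^2\sum_je^{-\lambda j}(T_i-j)\one\{T\leq j<T_i\}$. Only $i\leq j$ contribute. Exchanging $\xi_i$ and $\xi_j$ shows that
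\[
\EE[T_i-j;\ T\leq j<T_i]=\EE[r(V_{j-1});\ T=j].
\]
Hence
\begin{equation}\label{eq:ent}
\operatorname{Ent}(e^{-\lambda T})\leq\lambda^2\,\EE\big[Te^{-\lambda T}r(V_{T-1})\big].
\end{equation}

\emph{Step 3.} For integers $t\geq1$, the events $\mathcal E_t=\{e^{-t}<\pi(V_{T-1})\leq e^{1-t}\}$ cover almost all outcomes. Let $J$ be the first $j<T$ with $\pi(V_j)>e^{-t}$, and $J=\infty$ if there is none. Given the past, $T=j$ has probability $\pi(V_{j-1})$ as long as $T\geq j$. Using both parts of \eqref{eq:R} at the stopping time $J$,
\begin{align*}
\EE[Te^{-\lambda T};\mathcal E_t]&\leq e^{1-t}\,\EE\Big[\sum_{j=J+1}^Tje^{-\lambda j};J<T\Big]\\
&\leq Ct^4e^{-t}\,\EE\big[(J+1)e^{-\lambda J};J<T\big]\leq Ct^4e^{-t/2}\,\EE[Te^{-\lambda T}].
\end{align*}
On $\mathcal E_t$ we have $r(V_{T-1})\leq Ct^2$. Summing over $t$ in \eqref{eq:ent} gives
\[
\operatorname{Ent}(e^{-\lambda T})\leq C_1\lambda^2\,\EE[Te^{-\lambda T}].
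\]
For $\Lambda(\lambda)=\log\EE e^{-\lambda T}$ this reads $(\Lambda/\lambda)'\leq-C_1\Lambda'$. Integration from zero yields $(1+C_1\lambda)\Lambda(\lambda)\leq-\lambda\,\EE T$. Comparing the terms of order $\lambda^2$ gives the bound on the variance.
\end{proof}

\end{document}
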